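# The cost of assuming normal components in linear mixed models with arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Componentwise model selection must decide which components of a mixed model may be treated as normal. We determine the cost of this assumption in linear mixed models with independent standardized effects, at the true variance components. Suppose that each non-normal component, possibly including the errors, has a positive density with finite Fisher information, monotone tails, eight moments and positive excess kurtosis. Then, for every design, the Kullback–Leibler information lost by the normal model lies within constant factors of an explicit combination of third- and fourth-order degrees of freedom. The constants depend only on the component distributions. The ratio tends to one when the degrees of freedom of each non-normal effect tend to zero uniformly, however large the total loss. With normal errors and a bounded signal-to-noise ratio, we obtain parallel results for the excess risk of the best linear unbiased predictor. We also give a necessary and sufficient condition for consistent choice between the normal law and a given alternative for one component, when the other components are known normal mixtures satisfying moment conditions.

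*Key words and phrases:* AIC; Best linear unbiased predictor; Crossed random effects; Degrees of freedom; Entropic central limit theorem; Robust HGLM

## 1. Introduction

The Akaike information criterion (AIC; Akaike, 1973) compares models by their Kullback–Leibler information. Its conditional version (Vaida and Blanchard, 2005) compares them by their accuracy in subject-specific prediction. Lee and Choi (2026) placed these criteria in one framework, in which a model is selected component by component. Their candidates include the normal random effects model and the robust hierarchical generalized linear model (HGLM; Lee and Nelder, 2006), which has heavy-tailed effects. They assign fractional degrees of freedom to each random effect and treat its distribution as a checkable part of the model. They also raise the question of how skewness, produced by correlated location and dispersion effects, influences selection.

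Behind these comparisons lie two population quantities: the information and the prediction accuracy that are lost by assuming normality. For independent clusters, both can be studied one cluster at a time. For crossed effects, or when effects outnumber observations, they involve integrals of growing dimension. Diagnostics for normality were developed by Lange and Ryan (1989) and Jiang (2001), and McCulloch and Neuhaus (2011) examined the consequences of misspecification. For one random component with normal errors, Fan et al. (2023, 2026) studied estimation of its distribution in high dimensions. Our aim is to find the size of the two losses in a given design.

The closest results come from the entropic central limit theorem. Approximating the information by squared cumulants is classical in fixed dimension (Jones and Sibson, 1987; Comon, 1994). Bobkov, Chistyakov and Götze (2013) proved such an expansion for sums of identically distributed variables. For a general linear image of independent, identically distributed variables with a spectral gap, Bubeck and Ganguly (2018, Theorem 3) proved an upper bound, which Section 6 shows can exceed the true value by a power of the dimension. Fathi (2018) obtained bounds from higher-order Stein kernels. His Fisher information bound requires added normal noise and diverges as that noise vanishes. Eskenazis and Gavalakis (2023) bounded the Fisher information of weighted sums of normal mixtures.

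In this paper, we prove a two-sided cumulant formula whose constants do not depend on the dimension or the design. It needs neither normal noise nor a spectral gap, but it does need conditions (R1)–(R3) below. Section 2 defines degrees of freedom of higher order. Sections 3 and 4 treat information and prediction, Section 5 treats selection of individual components, and Section 6 gives examples.

## 2. Random effects models and their degrees of freedom

Consider the linear mixed model (LMM)

$$y=X\beta+Z_1v_1+\cdots+Z_Mv_M+e,\qquad v_a=\lambda_a^{1/2}w^{(a)},\quad e=\phi^{1/2}w^{(0)}, \tag{2.1}$$

where $y\in\mathbb R^n$ and $\phi,\lambda_a>0$. The entries of $w^{(0)},\dots,w^{(M)}$ are independent. Those of $w^{(a)}$ have law $G_a$, with mean zero and variance one. The matrices $X$ and $Z_a$ are arbitrary.

### 2.1 Preliminaries and notation

Stack the $w^{(a)}$ into a vector $w$, so that $y=X\beta+Bw$, and put $\Sigma=BB^\top$. Let $d=n-\operatorname{rank}(X)$. Choose a $d\times n$ matrix $F$ with $FX=0$ and $F\Sigma F^\top=I_d$. The restricted likelihood is the likelihood of the error contrasts

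$$x=Fy=Aw,\qquad A=FB,\qquad AA^\top=I_d. \tag{2.2}$$

Let $a_j$ be the $j$-th column of $A$ and $\kappa_{rj}$ the $r$-th cumulant of $w_j$. Let $\mathcal J$ be the set of indices for which $w_j$ is not normal. Tensors carry the Euclidean inner product and norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

Fix an even integer $m\ge4$. We write $b\lesssim b'$ if $b\le cb'$ for a constant $c$ depending only on $m$ and $G_0,\dots,G_M$. We write $b\asymp b'$ if this holds in both directions. The symbol $\omega$ denotes a bounded nondecreasing function with the same dependence, such that $\omega(h)\to0$ as $h\to0$. It may change between occurrences. Proofs are collected in the Supplementary Materials.

### 2.2 Degrees of freedom of higher order

The best linear unbiased predictor (BLUP) of $w$ is $\hat w=A^\top x$. Its covariance is the orthogonal projection

$$C=A^\top A=B^\top PB,\qquad P=\Sigma^{-1}-\Sigma^{-1}X(X^\top\Sigma^{-1}X)^-X^\top\Sigma^{-1}.$$

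We call $h_j=C_{jj}\in[0,1]$ the degrees of freedom of effect $j$, and put $h=\max_{j\in\mathcal J}h_j$. Summing $h_j$ over the random effects gives $\operatorname{tr}(I-\phi P)-\operatorname{rank}(X)$, which is the degrees of freedom used by Lee and Choi (2026).

The degrees of freedom of order $r$ of an index set $S$ are defined as

$$\mathrm{df}_r(S)=\sum_{j,k\in S}C_{jk}^{\,r}=\Big\|\sum_{j\in S}a_j^{\otimes r}\Big\|^2 .$$

The $r$-th cumulant tensor of $x$ is $K_r=\sum_j\kappa_{rj}a_j^{\otimes r}$. Put

$$Q=\sum_{r=3}^m\frac{\|K_r\|^2}{2\,r!}=\sum_{r=3}^m\frac1{2\,r!}\sum_{j,k\in\mathcal J}\kappa_{rj}\kappa_{rk}C_{jk}^{\,r},\qquad R=\mathrm{df}_m(\mathcal J). \tag{2.3}$$

Apart from the cumulants, these involve only a matrix from the normal LMM.

## 3. Cost of normality for marginal model selection

### 3.1 Kullback–Leibler information

Let $D$ be the Kullback–Leibler information of the law of $x$ relative to $N(0,I_d)$, which is the closest normal law. Thus, $D$ is the expected advantage in restricted log-likelihood of the true model over the best normal LMM.

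We impose the following conditions on each non-normal $G_a$.

(R1) It has a positive, locally absolutely continuous density $g$ with $\int (g')^2/g<\infty$.

(R2) The density is monotone on each side of some bounded interval.

(R3) Its moment of order $2m$ is finite.

**Theorem 1.** *Under (R1)–(R3), for every design and all variance components,*

(i) $Q\lesssim D\lesssim Q+R$;

(ii) $|D-Q|\le\omega(h)(Q+R)$.

*If the moments of order $2m+2$ are finite, we may take $\omega(h)\lesssim h^{1/2}$. The same statements hold for $x=Aw$ with any matrix $A$ having orthonormal rows and any independent $w_j$ whose laws are standard normal or among $G_0,\dots,G_M$.*

The error in (ii) is measured against $Q+R$, with no additive term. The formula therefore remains informative when $D\to\infty$.

### 3.2 Robust HGLMs

Take $m=4$. If every non-normal law has positive excess kurtosis, then $\|K_4\|^2\ge(\min_{j\in\mathcal J}\kappa_{4j})^2R$. This removes the remainder from Theorem 1.

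**Corollary 1.** *Suppose that every non-normal $G_a$ satisfies (R1)–(R3) with $m=4$ and has positive excess kurtosis. Then, for every design,*

$$D\asymp Q=\frac1{12}\sum_{j,k}\kappa_{3j}\kappa_{3k}C_{jk}^3+\frac1{48}\sum_{j,k}\kappa_{4j}\kappa_{4k}C_{jk}^4, \tag{3.4}$$

*and $|D-Q|\le\omega(h)Q$. If the laws are also symmetric, then $D\asymp\sum_a\mathrm{df}_4(S_a)$, where $S_a$ runs over the index sets of the non-normal components.*

The last statement holds because the cross terms between components are nonnegative and obey the Cauchy–Schwarz inequality.

The conditions cover the Laplace law underlying the lasso, the skewed log-gamma law, and the $t_\nu$ law with $\nu>8$. In a robust HGLM, $w_j=u_j^{1/2}z_j$, where $z_j$ is standard normal and $u_j$ is inverse gamma with mean one and variance $\delta$. Here $\kappa_{4j}=3\delta$, and $\nu>8$ means $\delta<1/2$. If this is the only non-normal component, then

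$$D=\tfrac3{16}\,\delta^2\,\mathrm{df}_4(\mathcal J)\{1+o(1)\}\qquad\text{as }h\to0 .$$

The order eight in the moment condition cannot be lowered.

**Proposition 1.** *For standardized $t_\nu$ effects with $4<\nu<8$ and normal errors, the ratio $D/Q$, with $Q$ as in (3.4), is unbounded over designs.*

## 4. Cost of normality for subject-specific prediction

Let $Lw$ be any linear target. Predictors that are unchanged when a vector in the column space of $X$ is added to $y$ are functions of $x$. The best of them is $E(Lw\mid x)$, whereas the BLUP is $L\hat w$.

Let $p_{js}$ be the $s$-th Appell polynomial of $\hat w_j$, defined through the formal series $e^{t\hat w_j}/Ee^{t\hat w_j}=\sum_s p_{js}t^s/s!$. In particular,

$$p_{j2}=\hat w_j^2-h_j,\qquad p_{j3}=\hat w_j^3-3h_j\hat w_j-\sum_k\kappa_{3k}C_{jk}^3 .$$

Take nonrandom working cumulants $\alpha=(\alpha_{rj})$ that vanish for $j\notin\mathcal J$. Define the corrected BLUP

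$$\hat w(\alpha)=\hat w+(I-C)\,q(\alpha),\qquad q_j(\alpha)=\sum_{r=3}^m\frac{\alpha_{rj}\,p_{j,r-1}}{(r-1)!}. \tag{4.5}$$

Its excess mean squared error is $\mathcal E(\alpha)=E\|L\hat w(\alpha)-E(Lw\mid x)\|^2$. Thus, $\mathcal E(0)$ is the cost of using the BLUP. With $\Gamma=(I-C)L^\top L(I-C)$, put

$$V(\Gamma;\alpha)=\sum_{r=3}^m\sum_{j,k\in\mathcal J}\frac{\alpha_{rj}\alpha_{rk}\Gamma_{jk}C_{jk}^{\,r-1}}{(r-1)!},\qquad R(\Gamma)=\sum_{j,k\in\mathcal J}|\Gamma_{jk}|\,|C_{jk}|^{m-1}.$$

One bound needs a further condition, which the $t$ and log-gamma laws satisfy.

(R4) Each non-normal density has $m-1$ continuous derivatives, with $\int (g^{(s)})^2/g<\infty$ for $s\le m-1$.

**Theorem 2.** *Assume (R1)–(R3).*

(i) *For every design and target, $\mathcal E(0)\gtrsim V(\Gamma;\kappa)$. If (R4) also holds, then $\mathcal E(0)\lesssim V(\Gamma;\kappa)+R(\Gamma)$.*

(ii) *If $h\le h_0=1/(4m^2)$, then for every $\alpha$,*

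$$\big|\mathcal E(\alpha)^{1/2}-V(\Gamma;\kappa-\alpha)^{1/2}\big|\le\omega(h)\{V(\Gamma;\kappa-\alpha)+V(\Gamma;\kappa)+R(\Gamma)\}^{1/2}.$$

Setting $\alpha=\kappa$ on some components and $\alpha=0$ on the others describes the effect of correcting only selected components.

Predicting the subject-specific mean $\mu=y-e$ is equivalent to predicting $e$. For this target, the remainder can again be removed.

**Corollary 2.** *Assume the conditions of Corollary 1, normal errors, and $\Sigma\preceq\gamma\phi I_n$ for some $\gamma\ge2$. Let $Lw=e$. Then*

$$2\phi D/\gamma\le\mathcal E(0)\lesssim\gamma\phi D .$$

*Along any sequence of such designs with $\gamma$ fixed and $0<h\to0$, and for each fixed real $\vartheta$,*

$$\frac{\mathcal E(0)}{V(\Gamma;\kappa)}\to1,\qquad \frac{\mathcal E(\vartheta\kappa)}{\mathcal E(0)}\to(1-\vartheta)^2 .$$

In summary, under the conditions of Corollary 2,

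(i) the marginal and subject-specific objectives assign costs of the same order to normality;

(ii) as $h\to0$, the cubic correction (4.5) with the true cumulants recovers all but a vanishing fraction of the loss of the BLUP, without integration.

## 5. Componentwise selection of distributions

We now ask whether the law of one component can be selected when other components are also non-normal. Let $S$ be the index set of one or more non-normal components. Let $\mathbb P$ be the law of $x$, and $\mathbb P_S$ its law when the effects in $S$ are replaced by normal ones. Let $Q_S$ be the expression in (3.4) with both sums restricted to $j,k\in S$.

For $j\notin S$, assume that $w_j$ has eight moments and that

$$w_j=b_j+u_j^{1/2}z_j,\qquad Eu_j^{-4}<\infty. \tag{5.6}$$

Here $z_j$ is standard normal and independent of $(b_j,u_j)$, and the law of $(b_j,u_j)$ is fixed for each component. The variables $b_j$ and $u_j$ may be dependent. This includes normal components and $t_\nu$ components with $\nu>8$.

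**Theorem 3.** *Suppose that the laws in $S$ satisfy the conditions of Corollary 1, and that the remaining laws have eight moments and satisfy (5.6). Then, for every design,*

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_S)\lesssim Q_S,$$

*where the constant also depends on the values $Eu_j^{-4}$. Along any sequence of designs, with known laws and variance components, some rule based on $x$ chooses between $\mathbb P$ and $\mathbb P_S$ with both error probabilities tending to zero if and only if $Q_S\to\infty$. In that case, choosing the larger restricted likelihood is such a rule.*

The other components enter this criterion only through their covariance matrices.

## 6. Examples

**Nested and crossed factors.** Since $C$ is a projection, $\sum_kC_{jk}^2=h_j$ and $C_{jk}^2\le(h_j^2+h_k^2)/2$. Hence

$$\sum_{j\in S}h_j^4\le\mathrm{df}_4(S)\le\sum_{j\in S}h_j^3 .$$

Consider a symmetric component satisfying Corollary 1. If its $h_j$ stay away from zero, its cost is of the order of its number of levels, whatever the crossing pattern.

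**Many weak effects.** Let $A$ be $d\times N$, and let all $N$ effects be Laplace. Suppose that $h_j=d/N$ and $|C_{jk}|=O(d^{1/2}/N)$ for $j\ne k$. Then

$$D\asymp\mathrm{df}_4(\mathcal J)=d^4/N^3+O(d^2/N^2).$$

So $D\to0$ if and only if $d=o(N^{3/4})$. The bound of Bubeck and Ganguly (2018) has order $d^2/N$ here, and tends to zero only when $d=o(N^{1/2})$.

If instead the columns form $d$ orthogonal groups of $N/d$ identical columns, then again $h_j=d/N$, but $D\asymp d^3/N^2$. The ordinary degrees of freedom therefore do not determine the cost.

**Correlated location and dispersion.** Let the only non-normal component have the form (5.6), with $b_j$ symmetric, and satisfy the conditions of Corollary 1. Then $\kappa_{3j}=3\operatorname{cov}(b_j,u_j)$. The skewness term of (3.4) is

$$\tfrac34\operatorname{cov}(b_j,u_j)^2\,\mathrm{df}_3(\mathcal J).$$

This term vanishes if the columns of the component occur in pairs of opposite sign.

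## 7. Concluding Remarks

Ordinary degrees of freedom sum the diagonal of the covariance matrix of the standardized BLUP. Under the conditions of Corollary 1, the cost of normality is governed by the third and fourth powers of all its entries.

Our results concern population quantities at the true variance components. We have not studied fitted criteria with estimated variances and cumulants. The leading constants require $h\to0$, although the order (3.4) does not. When the reference model is itself non-normal, Theorem 3 gives the selection threshold and an upper bound on the information, but no matching lower bound. Dependent vector effects and nonlinear links are not covered.

## Supplementary Materials

Sections S1–S4 use only $x=Aw$, $AA^\top=I$ and the independence of the $w_j$. A *test function* is a smooth compactly supported function on $\mathbb R^d$. Test functions are dense in $L^2$ of the law of $x$.

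Let $g_j$ be the density of $w_j$. Put $\sigma_j=-g_j'(w_j)/g_j(w_j)$ and $\eta_j=w_j-\sigma_j$. Both are centered and square integrable, and $\eta_j=0$ for $j\notin\mathcal J$. For a vector $c$, define

$$\xi(c)=E\Big(\sum_jc_j\eta_j\ \Big|\ x\Big).$$

Integration by parts gives $E\{f(x)\sum_jc_j\sigma_j\}=E\{(Ac)^\top\nabla f(x)\}$ for test functions $f$. Consequently,

$$\xi(c)=E(c^\top w\mid x)\ \text{ if }Ac=0,\qquad \xi(A^\top\theta)=\theta^\top\{x+\nabla\log p(x)\}. \tag{S.1}$$

We use the second identity only when $x$ has a smooth positive density $p$.

We repeatedly use the orthogonality behind the Hoeffding decomposition. For each tuple $i=(i_1,\dots,i_\ell)$, let $Y_i$ be a product of centered square integrable functions, one for each distinct variable among $w_{i_1},\dots,w_{i_\ell}$. Terms with different sets of indices are orthogonal, and at most $\ell^\ell$ tuples share a set. Thus,

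$$E\Big(\sum_iY_i\Big)^2\le\ell^\ell\sum_iEY_i^2. \tag{S.2}$$

### S1. A one-dimensional expansion

The next lemma is a cumulant expansion in the manner of Barbour (1986). Its remainder is an iterated Stein kernel, as in Fathi (2018).

In this lemma $w$ is a scalar satisfying (R1)–(R3). Let $\mathcal L_k$ be the set of functions $\psi$ with $E\{(1+|w|)^{2k}\psi(w)^2\}<\infty$. For centered $\psi$, put $\mathcal I\psi(t)=g(t)^{-1}\int_t^\infty\psi g$.

**Lemma 1.** *Let $f$ be a polynomial of degree at most $m-1$, or a bounded smooth function with bounded derivatives.*

(a) *If $\psi\in\mathcal L_k$ is centered and $k\ge1$, then $\mathcal I\psi\in\mathcal L_{k-1}$ and $E(\psi f)=E\{(\mathcal I\psi)f'\}$.*

(b) *For $2\le s\le m-1$, there is a centered $\tau_s\in\mathcal L_0$, not depending on $f$, such that*

$$E(\eta f)=\sum_{t=2}^s\frac{\kappa_{t+1}}{t!}Ef^{(t)}+E(\tau_sf^{(s)}).$$

*If $Ew^{2m+2}<\infty$, then $\tau_{m-1}\in\mathcal L_1$.*

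*Proof.* For large $t$, (R2) gives $g(t)^{1/2}|\mathcal I\psi(t)|\le\int_t^\infty|\psi|g^{1/2}$. Hardy's inequality states that

$$\int_0^\infty t^{2k-2}\Big(\int_t^\infty\chi\Big)^2dt\le4\int_0^\infty t^{2k}\chi(t)^2dt\qquad(\chi\ge0,\ k\ge1).$$

This controls the right tail. The left tail is the same, because $\int_t^\infty\psi g=-\int_{-\infty}^t\psi g$. On bounded intervals $\mathcal I\psi$ is continuous. The identity in (a) follows by writing $f(w)-f(0)=\int_0^wf'$ and applying Fubini's theorem.

For (b), start from $\tau_0=w\in\mathcal L_{m-1}$. Define $\ell_s=E\,\mathcal I\tau_{s-1}$ and $\tau_s=\mathcal I\tau_{s-1}-\ell_s$. By (a), $\tau_s\in\mathcal L_{m-1-s}$ and

$$E(wf)=\sum_{t=1}^s\ell_tEf^{(t)}+E(\tau_sf^{(s)}).$$

Take $f(w)=w^s$ and compare with the recursion $Ew^{s+1}=\sum_{t=1}^s\binom st\kappa_{t+1}Ew^{s-t}$. By induction, $\ell_t=\kappa_{t+1}/t!$. Subtracting $E(\sigma f)=Ef'$ proves the expansion. With two more moments, the recursion starts in $\mathcal L_m$, which proves the last assertion. ∎

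Write $\tau_{sj}=\tau_s(w_j)$ for the kernel of the law of $w_j$, and set it to zero for $j\notin\mathcal J$. Put $T_s(c)=\sum_j\kappa_{s+1,j}c_ja_j^{\otimes s}$. Applying Lemma 1 in each coordinate gives

$$E\{\xi(c)f(x)\}=\sum_{s=2}^{m-1}\frac{E\langle T_s(c),\nabla^sf\rangle}{s!}+\sum_{j\in\mathcal J}c_jE\{\tau_{m-1,j}\langle a_j^{\otimes(m-1)},\nabla^{m-1}f\rangle\}. \tag{S.3}$$

This holds for test functions and for polynomials of degree at most $m-1$.

### S2. Polynomials and integration by parts

For $s\le m$, define the multivariate Appell polynomials through the formal series

$$e^{\theta^\top x}/Ee^{\theta^\top x}=\sum_sW_s(\theta^{\otimes s})/s!.$$

Extend $W_s$ linearly to symmetric tensors. Then $p_{js}=W_s(a_j^{\otimes s})$. Differentiating the series in $x$ shows that

$$E\nabla^tW_s(T)=s!\,T\ \text{ if }t=s,\qquad E\nabla^tW_s(T)=0\ \text{ otherwise}. \tag{S.4}$$

For a tensor $T$ of order $s$, let $T^\#=(A^\top)^{\otimes s}T$, so that $\|T^\#\|=\|T\|$. Factorizing the series over the coordinates of $w$ gives

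$$W_s(T)=\sum_iT_i^\#\prod_j\pi_{j,n_j(i)}(w_j). \tag{S.5}$$

Here $n_j(i)$ is the multiplicity of $j$ in the tuple $i$, and $\pi_{jk}$ is the $k$-th Appell polynomial of $w_j$. These are centered for $k\ge1$, with $\pi_{j0}=1$ and $\pi_{j1}=w_j$. By (S.2) and (R3) alone,

$$\|W_s(T)\|_2\lesssim\|T\|. \tag{S.6}$$

For the rest of S2, suppose that $h_j\le h\le h_0$ for **all** $j$, including the normal coordinates. Then

$$\sum_j(a_ja_j^\top)^{\otimes2}\preceq\sum_ja_ja_j^\top\otimes hI=hI,\qquad\text{so}\qquad\Big\|\sum_jc_ja_j^{\otimes2}\Big\|^2\le h\sum_jc_j^2. \tag{S.7}$$

Let $O$ be a set of at most $m$ indices. Let $\Pi_O$ retain the entries of an array whose $s$ indices are distinct and outside $O$, and set the other entries to zero.

By (S.7), the squared entries of $T^\#$ with equal indices in two given positions sum to at most $h\|T\|^2$. The same bound holds for the entries with a given index in a given position. Hence

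$$\|T^\#-\Pi_OT^\#\|^2\le2m^2h\|T\|^2. \tag{S.8}$$

The operator $\Omega_O=A^{\otimes s}\Pi_O(A^\top)^{\otimes s}$ therefore lies between $(1-2m^2h)I\succeq I/2$ and $I$. Define $U^O(T)=\Pi_O(\Omega_O^{-1}T)^\#$. Then

$$A^{\otimes s}U^O(T)=T,\qquad\|U^O(T)\|^2\le2\|T\|^2,\qquad\|U^O(T)-\Pi_OT^\#\|\lesssim h\|T\|. \tag{S.9}$$

This is the key construction. It writes $s$ derivatives in $x$ as first derivatives in $s$ different effects, so that only first-order Fisher information is needed. For one derivative, the freedom to choose such a lift underlies the variational method of Artstein et al. (2004).

**Lemma 2.** *Let $s,t\le m$. For each tuple $k$ of $t$ distinct indices, let $T_k$ be a tensor of order $s$. Let $\Phi_k$ be a product of centered square integrable functions of $w_{k_1},\dots,w_{k_t}$, one for each variable, with $\Phi_k=1$ if $t=0$. Then, for every test function $f$,*

$$\Big|\sum_kE\{\Phi_k\langle T_k,\nabla^sf\rangle\}\Big|\lesssim\Big(\sum_kE\Phi_k^2\,\|T_k\|^2\Big)^{1/2}\|f\|_2 .$$

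*Proof.* Let $U^k=U^O(T_k)$ with $O=\{k_1,\dots,k_t\}$. By (S.9),

$$\langle T_k,\nabla^sf(x)\rangle=\sum_iU_i^k\,\partial_{i_1}\cdots\partial_{i_s}\{f(Aw)\}.$$

The indices in $i$ are distinct and do not occur in $k$. Integrating by parts once in each of them turns the sum in the lemma into

$$E\Big(f\sum_{k,i}U_i^k\,\Phi_k\,\sigma_{i_1}\cdots\sigma_{i_s}\Big).$$

Now apply the Cauchy–Schwarz inequality, (S.2) and (S.9). ∎

For an array $U$ supported on tuples of distinct indices, put $H(U)=\sum_iU_iw_{i_1}\cdots w_{i_s}$. Forms of different orders are orthogonal. Also, $\|H(U)\|_2^2\le s!\|U\|^2$, with equality for symmetric $U$. From (S.5), (S.2) and (S.8),

$$\|W_s(T)-H(\Pi_\emptyset T^\#)\|_2\lesssim h^{1/2}\|T\|. \tag{S.10}$$

**Lemma 3.** *For symmetric $T$ of order $s\le m-1$ and every test function $f$,*

$$\big|E\langle T,\nabla^sf\rangle-E\{W_s(T)f\}\big|\lesssim h^{1/2}\|T\|\,\|f\|_2 .$$

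*Proof.* Let $U=U^\emptyset(T)$. As in Lemma 2,

$$E\langle T,\nabla^sf\rangle=E\Big(f\sum_iU_i\,\sigma_{i_1}\cdots\sigma_{i_s}\Big).$$

Replace $\sigma$ by $w$ in one position at a time. Each replacement changes the expression by $\sum_{j,k}U_{jk}E(\eta_j\Phi_kf)$. Here $j$ is the index in that position and $k$ collects the other $s-1$ indices. The variable $\Phi_k$ is a product of factors $w$ or $\sigma$, and $U_{jk}=0$ when $j$ occurs in $k$. By Lemma 1(b) with two derivatives, the change equals

$$\sum_kE\Big\{\Phi_k\Big\langle\sum_j\tfrac12\kappa_{3j}U_{jk}a_j^{\otimes2},\nabla^2f\Big\rangle\Big\}+\sum_{j,k}E\{\tau_{2j}\Phi_k\langle U_{jk}a_j^{\otimes2},\nabla^2f\rangle\}.$$

By Lemma 2 and (S.7), the first sum is $\lesssim h^{1/2}\|U\|\|f\|_2$ in absolute value. By Lemma 2 and $\|a_j^{\otimes2}\|\le h$, the second is $\lesssim h\|U\|\|f\|_2$.

After $s$ replacements we reach $E\{H(U)f\}$. Finally, (S.9) and (S.10) give $\|H(U)-W_s(T)\|_2\lesssim h^{1/2}\|T\|$. ∎

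### S3. The main estimate

**Lemma 4.** *Assume (R1)–(R3). Let $c_l$ be finitely many vectors, and put $\Gamma=\sum_lc_lc_l^\top$ and $V=V(\Gamma;\kappa)$.*

(a) $\sum_l\|\xi(c_l)\|_2^2\gtrsim V$.

(b) *Under (R4), $\sum_l\|\xi(c_l)\|_2^2\lesssim V+R(\Gamma)$.*

(c) *If $h\le h_0$, then $\sum_l\|\xi(c_l)-c_l^\top q(\kappa)\|_2^2\le\omega(h)^2\{V+R(\Gamma)\}$.*

(d) *If $h\le h_0$, then $\big|\sum_l\|c_l^\top q(\alpha)\|_2^2-V(\Gamma;\alpha)\big|\lesssim h^{1/2}V(\Gamma;\alpha)$ for every $\alpha$.*

*Proof.* Note that

$$c^\top q(\kappa)=\sum_{s=2}^{m-1}\frac{W_s(T_s(c))}{s!},\qquad V=\sum_l\sum_{s=2}^{m-1}\frac{\|T_s(c_l)\|^2}{s!}.$$

(a) Put $f=W_s(T_s(c))$ in (S.3). The remainder vanishes, because $\nabla^{m-1}f$ is constant and $\tau_{m-1,j}$ is centered. By (S.4), $E\{\xi(c)f\}=\|T_s(c)\|^2$. Then (S.6) gives $\|\xi(c)\|_2\gtrsim\|T_s(c)\|$. Square this and sum over $s$ and $l$.

(b) In (S.3), write each $\langle T,\nabla^sf\rangle$ as $\sum_iT_i^\#\partial_{i_1}\cdots\partial_{i_s}\{f(Aw)\}$ and integrate by parts. An index $k$ of multiplicity $t\ge1$ produces the factor $(-1)^tg_k^{(t)}/g_k$. In the $j$-th remainder term, the index $j$ instead produces $(-1)^t(\tau_{m-1}g_j)^{(t)}/g_j$, where $0\le t\le m-1$.

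By (R4) and the recursion $(\tau_sg)'=-\tau_{s-1}g-\ell_sg'$, all these factors are square integrable and centered. Hence (S.2) gives

$$\|\xi(c)\|_2^2\lesssim\sum_s\|T_s(c)\|^2+\sum_{j\in\mathcal J}c_j^2h_j^{m-1}.$$

Sum over $l$, and use $\sum_{j\in\mathcal J}\Gamma_{jj}h_j^{m-1}\le R(\Gamma)$.

For (c) and (d), the case $h=0$ is trivial. Otherwise, write each normal $w_j$ as a normalized sum of many independent standard normal variables. This preserves $AA^\top=I$ and all the quantities in the lemma, and it makes $h_j\le h$ for every coordinate. So all of S2 applies.

(d) The variable $c^\top q(\alpha)$ has the form $\sum_sW_s(T_s)/s!$ for symmetric tensors $T_s$. The claim follows from (S.10), (S.8) and the orthogonality of the forms $H$.

(c) By Lemma 3, replacing the first sum in (S.3) by $E\{c^\top q(\kappa)f\}$ causes an error that is a bounded linear functional of $f\in L^2$. The squared norms of these functionals, summed over $c=c_l$, are $\lesssim hV$.

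It remains to bound the remainder in (S.3) in the same sense. Fix $\varepsilon>0$. For each of the finitely many laws, choose a centered $\psi\in\mathcal L_1$ with $\|\tau_{m-1}-\psi\|_2\le\varepsilon$. This is possible by truncation and recentering. By Lemma 2, the part $\tau_{m-1}-\psi$ contributes

$$\lesssim\varepsilon^2\sum_{j\in\mathcal J}\Gamma_{jj}h_j^{m-1}\le\varepsilon^2R(\Gamma).$$

Write $\mathcal I\psi(w_j)=\zeta_j+\chi_j$, where $\zeta_j$ is constant and $\chi_j$ is centered. By Lemma 1(a), the part of the remainder due to $\psi$ is

$$E\Big\langle\sum_{j\in\mathcal J}c_j\zeta_ja_j^{\otimes m},\nabla^mf\Big\rangle+\sum_{j\in\mathcal J}E\{\chi_j\langle c_ja_j^{\otimes m},\nabla^mf\rangle\}.$$

By Lemma 2, its contribution is

$$\lesssim\sum_{j,k\in\mathcal J}\zeta_j\zeta_k\Gamma_{jk}C_{jk}^m+\sum_{j\in\mathcal J}E\chi_j^2\,\Gamma_{jj}h_j^m\le c_\varepsilon hR(\Gamma),$$

because $|C_{jk}|\le h$ on $\mathcal J\times\mathcal J$. The constant $c_\varepsilon$ does not depend on the design.

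Thus (c) holds with $\omega(h)^2$ a constant multiple of $h+\inf_\varepsilon(\varepsilon^2+c_\varepsilon h)$, which tends to zero with $h$. With $2m+2$ moments we can take $\psi=\tau_{m-1}$, which gives $\omega(h)\lesssim h^{1/2}$. ∎

### S4. Proofs of Theorems 1 and 2

Let $I(x)=E\|x+\nabla\log p(x)\|^2$ be the relative Fisher information. Put $x_t=e^{-t}x+(1-e^{-2t})^{1/2}z$, where $z$ is an independent standard normal vector. We use three standard facts (Bakry, Gentil and Ledoux, 2014, Chapter 5):

- de Bruijn's identity, $D=\int_0^\infty I(x_t)\,dt$;
- the function $t\mapsto I(x_t)$ is nonincreasing;
- the Gaussian logarithmic Sobolev inequality, by which the information of any law relative to the standard normal is at most half its relative Fisher information.

*Proof of Theorem 1.* The vector $x_t$ has the form (2.2) with the same non-normal laws. On $\mathcal J\times\mathcal J$, its matrix $C$ is multiplied by $e^{-2t}$. Take the $c_l$ to be the rows of its matrix $A$. By (S.1), $\sum_l\|\xi(c_l)\|_2^2=I(x_t)$, and the quantities $V$ and $R(\Gamma)$ of Lemma 4 become

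$$V_t=\sum_{r=3}^m\frac{e^{-2rt}\|K_r\|^2}{(r-1)!},\qquad R_t=e^{-2mt}R .$$

We have $\int_0^\infty V_t\,dt=Q$. Integrating Lemma 4(a) gives $D\gtrsim Q$ for every design.

If $h\le h_0$, parts (c) and (d) give $|I(x_t)-V_t|\le\omega(h)(V_t+R_t)$. Integration proves (ii) in this case, and hence also $D\lesssim Q+R$.

We now prove the upper bound for any $h$. Replacing $x$ by $x_t$ does not increase $Q$ or $R$, and $D$ is lower semicontinuous as $t\downarrow0$. So we may assume that $x$ has a smooth positive density.

Let $\mathcal J_1=\{j\in\mathcal J:h_j>h_0\}$, so that $|\mathcal J_1|\le R/h_0^m$. Let $\mathcal V$ be the span of $\{a_j:j\in\mathcal J_1\}$. Split $x$ into its orthonormal coordinates $x'$ in $\mathcal V$ and $x''$ in $\mathcal V^\perp$.

The vector $x''$ has the form (2.2), and all its non-normal columns have squared length at most $h_0$. Its values of $Q$ and $R$ are no larger than those of $x$, because they are built from projections of the same tensors. By the case already proved, its information is $\lesssim Q+R$.

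By the chain rule, the rest of $D$ is the expected information of the conditional law of $x'$ given $x''$. Apply the logarithmic Sobolev inequality to this conditional law, and let $(\theta_l)$ be an orthonormal basis of $\mathcal V$. By (S.1), the rest of $D$ is at most

$$\frac12\sum_l\|\xi(A^\top\theta_l)\|_2^2\le\frac12\dim(\mathcal V)\max_jE\eta_j^2\lesssim R .$$

Here we used the independence of the $\eta_j$ and $\|A^\top\theta_l\|=1$. This proves (i). Enlarging $\omega$ to a constant on $(h_0,1]$ completes (ii). ∎

*Proof of Theorem 2.* Let $c_l$ be the columns of $(I-C)L^\top$. Then $Ac_l=0$ and $Cw=\hat w$. By (S.1), the entries of $E(Lw\mid x)-L\hat w$ are the $\xi(c_l)$. Therefore

$$\mathcal E(\alpha)=\sum_l\|\xi(c_l)-c_l^\top q(\alpha)\|_2^2 .$$

Part (i) is Lemma 4(a) and (b). For part (ii), write $q(\alpha)=q(\kappa)-q(\kappa-\alpha)$, and combine the triangle inequality with Lemma 4(c) and (d). ∎

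### S5. Remaining proofs

*Proof of Proposition 1.* Take one observation and no fixed effects, so that $x=h^{1/2}w+(1-h)^{1/2}z$ and $Q=\kappa_4^2h^4/48$. Choose $\varepsilon>0$ with $\nu(1/2+\varepsilon)<4$.

The event $\{x>h^{-\varepsilon}\}$ has probability $p_1\ge\frac12\Pr(w>h^{-1/2-\varepsilon})\gtrsim h^{\nu(1/2+\varepsilon)}$. Its standard normal probability $p_0$ is smaller than every power of $h$ as $h\to0$. Information dominates squared Hellinger distance, so $D\ge(p_1^{1/2}-p_0^{1/2})^2$. Hence $D/Q\to\infty$. ∎

*Proof of Corollary 2.* Let $A_0=\phi^{1/2}F$ be the error block of $A$. The assumption on $\Sigma$ gives $I/\gamma\preceq A_0A_0^\top\preceq I$.

For an error index $i$, the $i$-th column of $I-C$ agrees on $\mathcal J$ with $-A^\top a_i$. By (S.1),

$$\mathcal E(0)=\phi\,E\|A_0^\top\{x+\nabla\log p(x)\}\|^2,\qquad\text{so}\qquad\phi I(x)/\gamma\le\mathcal E(0)\le\phi I(x).$$

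The lower bound now follows from $I(x)\ge2D$.

For the upper bound, separate normal noise of covariance $I/\gamma$ from the errors. Then $x$ has the law of $x_t^\circ$, where $e^{-2t}=1-1/\gamma$ and $x^\circ$ has the form (2.2). On $\mathcal J\times\mathcal J$, the matrix $C$ of $x^\circ$ is $e^{2t}\le2$ times that of $x$. By Corollary 1, the information of $x^\circ$ is $\lesssim Q\lesssim D$. By de Bruijn's identity and monotonicity, it is at least $tI(x)$. Since $t\ge1/(2\gamma)$, we obtain $I(x)\lesssim\gamma D$.

Restricted to $\mathcal J\times\mathcal J$, we have $\Gamma_{jk}=\phi\,a_j^\top A_0A_0^\top a_k$, and so $\phi C/\gamma\preceq\Gamma\preceq\phi C$. The Schur product theorem gives

$$V(\Gamma;\kappa)\ge\frac{\phi\|K_4\|^2}{6\gamma}\gtrsim\frac{\phi R}{\gamma},\qquad\sum_{j,k\in\mathcal J}\Gamma_{jk}^4\le\phi^4R .$$

By Hölder's inequality, $R(\Gamma)\le\phi R\lesssim\gamma V(\Gamma;\kappa)$. Both limits follow from Theorem 2(ii), because $V(\Gamma;\kappa-\vartheta\kappa)=(1-\vartheta)^2V(\Gamma;\kappa)$. ∎

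*Proof of Theorem 3.* Put $K_r^S=\sum_{j\in S}\kappa_{rj}a_j^{\otimes r}$. Condition on $(b_j,u_j)$ for $j\notin S$, and set $u_j=1$ for $j\in S$. Let $\Delta=\operatorname{diag}(u_j)$ and $\Psi=A\Delta A^\top$.

After conditional centering and multiplication by $\Psi^{-1/2}$, the contrasts have the form (2.2) with $\tilde A=\Psi^{-1/2}A\Delta^{1/2}$. Only the coordinates in $S$ are now non-normal, and under $\mathbb P_S$ the conditional law is standard normal. By Theorem 1 and the argument for Corollary 1, the conditional information is

$$\lesssim\sum_{r=3}^4\langle K_r^S,(\Psi^{-1})^{\otimes r}K_r^S\rangle .$$

From $\tilde A^\top\tilde A\preceq I$ we get $A^\top\Psi^{-1}A\preceq\Delta^{-1}$, and hence $\Psi^{-1}\preceq A\Delta^{-1}A^\top$. The $r$-th term is therefore at most

$$\sum_i\{(K_r^S)_i^\#\}^2\,(u_{i_1}\cdots u_{i_r})^{-1}.$$

By Hölder's inequality, its expectation is at most $\max(1,\max_jEu_j^{-4})\|K_r^S\|^2$. Joint convexity of information gives $\mathrm{KL}(\mathbb P\|\mathbb P_S)\lesssim Q_S$.

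The two error probabilities of any rule sum to at least $\frac12\exp\{-\mathrm{KL}(\mathbb P\|\mathbb P_S)\}$ (Tsybakov, 2009, Lemma 2.6). So consistent choice is impossible if $Q_S$ has a bounded subsequence.

Conversely, let $W_r^S$ be the Appell polynomials under $\mathbb P_S$. Comparing the two generating series gives, for symmetric $T$,

$$W_3^S(T)=W_3(T)+\langle T,K_3^S\rangle,\qquad W_4^S(T)=W_4(T)+4\langle T,K_3^S\otimes x\rangle+\langle T,K_4^S\rangle .$$

Write $k_r=\|K_r^S\|$, and take $T=K_r^S/k_r$ when $k_r>0$. We apply (S.6), which needs only eight moments.

- Under $\mathbb P_S$, the statistic $W_r^S(T)$ has mean zero and variance $\lesssim1$.
- Under $\mathbb P$, it has mean $k_r$. Its variance is $\lesssim1$ for $r=3$, and $\lesssim1+k_3^2$ for $r=4$.

Use the threshold $k_r/2$, with $r=3$ if $k_3^2\ge k_4$ and $r=4$ otherwise. By Chebyshev's inequality, the sum of the errors is $\lesssim k_3^{-2}$ in the first case and $\lesssim(1+k_4)/k_4^2$ in the second. In either case the bound tends to zero when $Q_S\to\infty$.

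Finally, choosing the larger likelihood minimizes the sum of the two errors, so that rule is also consistent. ∎
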